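\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm,top=2.5cm,bottom=2.5cm,right=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Po}{\operatorname{Po}}
\def\BB{\mathbb{B}}
\def\EE{\mathbb{E}}
\def\NN{\mathbb{N}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\dint{\textup{d}}

\begin{document}

\title{\bfseries The $k$-core threshold of\\ high-dimensional random geometric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent As the dimension tends to infinity, the random geometric graph with fixed mean degree on a stationary Poisson point process in $\RR^d$ has the same local limit as the Erd\H{o}s--R\'enyi graph, and the same percolation threshold. We show that this agreement fails for the $k$-core, for every fixed $k\geq3$. The critical mean degree for an infinite component of the $k$-core converges to the $(k-1)$-orientability threshold of the Erd\H{o}s--R\'enyi graph, which is strictly larger than its $k$-core threshold. For $k=3$ the limit is about $3.588$ instead of $3.351$. We find the limiting density of the $k$-core on both sides of this value. For the graph inside the unit ball, with distance parameter $\delta_d$, the limiting density is the same if $\delta_d\sqrt d\to0$. If $\delta_d\sqrt d$ has a positive finite limit, the threshold is larger still and the transition becomes continuous.
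\end{abstract}

\section{Introduction and main results}\label{sec:intro}

Let $\eta$ be a stationary Poisson point process in $\RR^d$ with intensity $\lambda$. The random geometric graph $G$ with distance parameter $\delta$ has vertex set $\eta$, and its edges are the pairs of points at distance at most $\delta$. If $\kappa_d$ is the volume of the unit ball $\BB^d$, the mean degree of $G$ is
$$
\Delta:=\kappa_d\,\lambda\,\delta^d\,.
$$
With cluster analysis of high-dimensional data in mind, Grygierek and Th\"ale \cite{GT} proposed to study $G$ as $d\to\infty$, and they proved a central limit theorem for the number of edges with midpoint in $\BB^d$. More general additive statistics, for the maximum norm and vanishing mean degree, are treated in \cite{BHRW}. If $\Delta$ is fixed, the neighbourhood of a typical vertex converges to the Galton--Watson tree with Poisson offspring of mean $\Delta$, as it does in the Erd\H{o}s--R\'enyi graph. Penrose \cite{Penrose} showed that this tree also predicts when infinite clusters appear: the critical mean degree for percolation tends to $1$.

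This paper is about the clusters in which every point has at least $k$ neighbours, for a fixed integer $k\geq3$. The \emph{$k$-core} of a graph is its largest induced subgraph with minimum degree at least $k$. For geometric graphs its components are the $k$-clusters of Ling \cite{Ling}, and in statistical physics it goes back to \cite{CLR}. Write $\Po(x)$ for a Poisson random variable with mean $x$, put $\ell:=k-1$, and let
$$
g(x):=\EE(\Po(x)-\ell)_+\,,\qquad\text{so that}\qquad g'(x)=\PP(\Po(x)\geq\ell)\,.
$$
Let $x(\Delta)$ be the largest solution of $x=\Delta g'(x)$. The root of the Galton--Watson tree lies in the $k$-core with probability
$$
\psi_k(\Delta):=\PP\big(\Po(x(\Delta))\geq k\big)\,,\qquad\text{which is positive if and only if}\qquad \Delta\geq c_k:=\min_{x>0}\frac{x}{g'(x)}\,.
$$
By the theorem of Pittel, Spencer and Wormald \cite{PSW}, $c_k$ is also the threshold for the $k$-core of the Erd\H{o}s--R\'enyi graph, and $\psi_k$ is its density; see \cite{Riordan} for inhomogeneous random graphs. The solution on the tree is the starting point of the $1/d$ expansion for $k$-core percolation on lattices in \cite{HarrisSchwarz}. What remains of it in finite dimensions is discussed in the physics literature, for example in \cite{Rizzo,SLD}.

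We show that for random geometric graphs the tree gives the wrong threshold, even in the limit $d\to\infty$. The correct one is
\begin{equation}\label{eq:cstar}
c_k^*:=\min_{x>0}\frac{x^2}{2g(x)}\;>\;c_k\,.
\end{equation}
Numerically, $c_3\approx3.351$ and $c_3^*\approx3.588$, while $c_4\approx5.149$ and $c_4^*\approx5.755$. At $\Delta=c_k^*$ the $k$-core of the Erd\H{o}s--R\'enyi graph has mean degree $2(k-1)$. This is the threshold up to which the edges of that graph can be oriented with all in-degrees at most $k-1$, see \cite{CSW,FR}.

Add the origin to $\eta$. Let $\theta_{k,d}(\Delta)$ be the probability that it belongs to the $k$-core, and let $\theta^\infty_{k,d}(\Delta)$ be the probability that it belongs to an infinite component of the $k$-core. The critical mean degree is
$$
\Delta_c(k,d):=\inf\{\Delta>0:\theta^\infty_{k,d}(\Delta)>0\}\,.
$$

\begin{theorem}\label{thm:main}
Fix $k\geq3$ and $\Delta>0$.
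\begin{itemize}
\item[(a)] If $\Delta<c_k^*$, there is a constant $c>0$ such that, for all sufficiently large $d$, almost surely all components of the $k$-core of $G$ are finite, and $\theta_{k,d}(\Delta)\leq e^{-cd}$.
\item[(b)] If $\Delta>c_k^*$, then $\theta_{k,d}(\Delta)$ and $\theta^\infty_{k,d}(\Delta)$ both converge to $\psi_k(\Delta)>0$, as $d\to\infty$.
\end{itemize}
In particular,
$$
\lim_{d\to\infty}\Delta_c(k,d)=c_k^*\,.
$$
\end{theorem}

Our second result concerns the subgraph induced by the points in the unit ball, with a distance parameter $\delta_d$ and an intensity $\lambda_d$ that depend on the dimension. The relevant quantity is $\gamma=\lim\delta_d\sqrt d$. The choice $\delta_d=1/d$ of \cite{GT} corresponds to $\gamma=0$. For $\gamma>0$ let $\nu$ be the exponential distribution with rate $\gamma$, let $\langle\,\cdot\,,\,\cdot\,\rangle_\nu$ be the scalar product of $L^2(\nu)$, and put
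$$
Ty(z):=\int_0^\infty\varphi\Big(z'-z+\frac\gamma2\Big)\,y(z')\,\dint z'\,,
$$
where $\varphi$ is the standard Gaussian density. Let $x_\Delta:[0,\infty)\to[0,\Delta]$ be the largest solution of $x=\Delta\,T(g'\circ x)$, and define
$$
\psi_{k,\gamma}(\Delta):=\int\PP\big(\Po(x_\Delta(z))\geq k\big)\,\nu(\dint z)\,,\qquad
c_k^*(\gamma):=\inf_{\substack{y\in L^2(\nu)\\ y\geq0,\ y\neq0}}\frac{\langle y,Ty\rangle_\nu}{2\int g(Ty)\,\dint\nu}\,.
$$

\begin{theorem}\label{thm:ball}
Fix $k\geq3$ and $\Delta>0$. Suppose that $\kappa_d\lambda_d\delta_d^d=\Delta$ and that $\delta_d\sqrt d\to\gamma\in[0,\infty)$. Let $K_d$ be the number of vertices in the $k$-core of the random geometric graph on $\eta\cap\BB^d$.
\begin{itemize}
\item[(a)] If $\gamma=0$ and $\Delta\neq c_k^*$, then $K_d/(\kappa_d\lambda_d)\to\psi_k(\Delta)\,{\bf 1}\{\Delta>c_k^*\}$ in $L^1$.
\item[(b)] If $\gamma>0$, then $K_d/(\kappa_d\lambda_d)\to\psi_{k,\gamma}(\Delta)$ in $L^1$. The function $\psi_{k,\gamma}$ is continuous, it is positive exactly for $\Delta>c_k^*(\gamma)$, and $e^{\gamma^2/8}c_k^*\leq c_k^*(\gamma)<\infty$.
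\end{itemize}
\end{theorem}

The jump at $c_k^*$ in these theorems is a property of the limit. We do not prove that $\theta_{k,d}$ is discontinuous in any fixed dimension, and Theorem \ref{thm:main} and Theorem \ref{thm:ball}\,(a) say nothing about $\Delta=c_k^*$.

The $k$-core is obtained by repeatedly deleting vertices of degree less than $k$. For $c_k<\Delta<c_k^*$ this process stalls near a typical vertex. At the edge of a large empty region, however, it starts a front that moves with positive speed. In coding theory this effect is called threshold saturation. It was established by Kudekar, Richardson and Urbanke \cite{KRU1,KRU2}, and it was applied to cores of random graphs and hypergraphs by Hassani, Macris and Urbanke \cite{HMU} and by Walzer \cite{Walzer}. These are the closest earlier results, and Proposition \ref{prop:front} below is a version of their analysis, with the uniformity and the tail bound that we need. The idea that rare large voids destroy the core comes from bootstrap percolation \cite{vanEnter}.

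The graphs in \cite{HMU,Walzer} are built for the purpose. They have independent edges and a one-dimensional layout whose length is fixed while the number of vertices grows. In $G$ the front has to sweep all of $\RR^d$, through a positive density of short cycles and of cliques that it cannot remove, and the main task is to show that these never stop it. We prove that large components of the $k$-core have no nearly flat boundary, except at places of density $\exp(-cd^{11/10})$. This is small enough to let one empty ball roll through almost all of space. The density above the threshold then follows from an inequality for edge counts, in the spirit of the Maxwell construction of \cite{MMU}. Finally, we connect the core by sprinkling, as in \cite{AKS}, using concentration of measure and chains of cliques.

Section \ref{sec:prelim} collects the tools, and Section \ref{sec:front} gives a general bound for fronts in branching random walks. Theorem \ref{thm:main}\,(a), Theorem \ref{thm:ball} and Theorem \ref{thm:main}\,(b) are proved, in this order, in Sections \ref{sec:sub}, \ref{sec:ball} and \ref{sec:super}.

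\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

By scaling we take $\delta=1$ from now on, so that $\lambda=\Delta/\kappa_d$. We write $V_d$ for Lebesgue measure, $\BB_r(x)$ for the closed ball with radius $r$ and centre $x$, $G^x$ for the graph on $\eta\cup\{x\}$, and $e(S)$ for the number of edges inside a vertex set $S$. The word core always means $k$-core. Constants $c,C\in(0,\infty)$ may change from line to line and may depend on fixed parameters such as $k$ and $\Delta$, but not on $d$. We always assume that $d$ is sufficiently large.

We use three facts about balls. First, $\BB_1(x)\cap\BB_1(y)$ lies in a ball with squared radius $(1-\|x-y\|^2/4)_+$, and hence
\begin{equation}\label{eq:lens}
V_d(\BB_1(x)\cap\BB_1(y))\leq\kappa_d\,e^{-d\|x-y\|^2/8}\,.
\end{equation}
Second, if two Borel subsets $A,B$ of $\BB_R(0)$ have distance at least $h$, then $(A+B)/2$ lies in a ball with squared radius $R^2-h^2/4$. The Brunn--Minkowski inequality gives
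\begin{equation}\label{eq:BM}
V_d(A)\,V_d(B)\leq V_d(\BB_R(0))^2\,e^{-dh^2/(4R^2)}\,.
\end{equation}
Third, let $U$ be uniform in $\BB^d$, let $\mathbf e$ be a unit vector and put $\xi:=\sqrt d\,\langle U,\mathbf e\rangle$. Then
\begin{equation}\label{eq:xi}
\xi\text{ is symmetric, has a density bounded by }1,\text{ and }\EE e^{b\xi}\leq e^{b^2/2}\text{ for all }b\in\RR\,.
\end{equation}
Indeed, the maximum of the density is $\kappa_{d-1}/(\kappa_d\sqrt d)\leq1$, and $\EE\xi^{2m}=(2m-1)!!\,\prod_{i=1}^m\frac{d}{d+2i}$.

\subsection{Poisson processes and branching random walks}\label{sec:BRW}

From \cite{LastPenrose} we take the multivariate Mecke formula, the Harris inequality (two increasing, or two decreasing, events are positively correlated) and the Poincar\'e inequality
$$
\Var[F(\eta)]\leq\lambda\int_{\RR^d}\EE\big[(F(\eta\cup\{x\})-F(\eta))^2\big]\,\dint x
$$
for square-integrable $F(\eta)$.

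We also use the standard exploration of a component, see \cite{Penrose}. Start a branching random walk at $x$, in which a particle at $y$ has $\Po(\Delta)$ children, placed independently and uniformly in $\BB_1(y)$. List the particles in breadth-first order. Discard a child of $y$, together with its descendants, if it lies within distance $1$ of a retained particle that precedes $y$. The retained particles are distributed as the component of $x$ in $G^x$, and the generation of a retained particle is its graph distance from $x$. For the graph inside a window, one also discards the particles outside the window and their descendants.

\begin{lemma}\label{lem:degree}
With probability at least $1-e^{-d^2}$, every unit ball contains fewer than $d^2$ points of $\eta\cap\BB_d(0)$.
\end{lemma}
\begin{proof}
There are $d^{O(d)}$ balls with radius $1+1/d$ such that every unit ball meeting $\BB_d(0)$ lies in one of them. Each contains $d^2$ or more points with probability at most $(e\Delta)^{d^2}/(d^2)!$.
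\end{proof}

\subsection{Dependent site percolation}

Let $m\geq2$. For subsets of $\ZZ^m$, connected refers to nearest neighbours, and $*$-connected refers to neighbours in the maximum norm. We need the following result of Tim\'ar \cite[Lemma 2]{Timar}.
\begin{itemize}
\item[(T)] If $\mathcal D\subset\ZZ^m$ is connected and $\mathcal C$ is a component of $\ZZ^m\setminus\mathcal D$, then the sites of $\mathcal C$ with a nearest neighbour in $\mathcal D$ form a $*$-connected set.
\end{itemize}

\begin{lemma}\label{lem:peierls}
Let every site of $\ZZ^m$ be bad with probability at most $p\leq5^{-m}/2$, and good otherwise. Suppose that sites with pairwise distances at least $2$ in the maximum norm are mutually independent. Then almost surely all $*$-connected sets of bad sites are finite. With probability at least $1-4p$, none of them meets both closed halves of the first coordinate axis, and in that case the origin lies in an infinite connected set of good sites.
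\end{lemma}
\begin{proof}
Consider a $*$-path of bad sites from $a_0$ to a site at distance at least $i$. Let $a_{j+1}$ be the site that follows the last visit of the path to the sites within distance $1$ of $a_j$. This gives $a_0,\ldots,a_{\lfloor i/2\rfloor}$, with pairwise distances at least $2$ and consecutive distances equal to $2$. So for given $a_0$ such a path has probability at most $p(5^mp)^{\lfloor i/2\rfloor}$. Letting $i\to\infty$ gives the first claim. Taking $a_0=(i,0,\ldots,0)$ and summing over $i\geq0$ gives the second. The last claim is planar duality in the plane of the first two coordinates.
\end{proof}

\subsection{The constant $c_k^*$}

Put $H_s(x):=sg(x)-x^2/2$. Since $k\geq3$, the minimum in \eqref{eq:cstar} is attained.

\begin{lemma}\label{lem:H}
We have $c_k<c_k^*$. If $x=sg'(x)$ and $H_s(x)>0$, then $x=x(s)$ and $sg''(x)<1$. The function $x(\cdot)$ is continuous on $(c_k^*,\infty)$, and
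$$
H_\Delta(x(\Delta))=\int_{c_k^*}^\Delta g(x(s))\,\dint s>0\qquad\text{for }\Delta>c_k^*\,.
$$
\end{lemma}
\begin{proof}
For $s\leq c_k$ we have $H_s'\leq0$, with strict inequality near $0$, and so $H_s<0$ on $(0,\infty)$. As $H_{c_k^*}$ has a positive zero, $c_k<c_k^*$. The function $g''(x)=\PP(\Po(x)=\ell-1)$ increases strictly from $0$ and then decreases strictly to $0$. Hence, if $H_s$ is positive somewhere, $H_s'$ is negative, positive and negative on three consecutive intervals. At the first positive zero of $H_s'$ we have $H_s<0$, and at the second we have $H_s''<0$. This proves the second claim.

For $s>c_k^*$ it follows that $x(s)$ is the unique maximizer of $H_s$, so it depends continuously on $s$. The convex function $s\mapsto\max H_s$ vanishes for $s\leq c_k^*$ and has derivative $g(x(s))$ for $s>c_k^*$.
\end{proof}

\section{A general bound for fronts in branching random walks}\label{sec:front}

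Consider a branching random walk on $\RR$ with $\Po(\Delta)$ offspring and with independent steps distributed as a random variable $\xi$ that satisfies \eqref{eq:xi}. Let $q_t(z)$ be the probability that a particle at $z$ is the root of a complete $\ell$-ary tree of descendants which has height $t$ and all its leaves in $[0,\infty)$. With $f(u):=g'(\Delta u)$ we have
$$
q_0={\bf 1}_{[0,\infty)}\qquad\text{and}\qquad q_{t+1}(z)=f\big(\EE q_t(z+\xi)\big)\,.
$$

\begin{proposition}\label{prop:front}
Let $1\leq\Delta<c_k^*$. There are $v,A>0$, depending only on $k$ and $\Delta$, such that
$$
q_t(z)\leq\exp\big(-(vt-A-z)^2/4\big)\qquad\text{for all }t\geq0\text{ and }z\leq vt-A\,.
$$
\end{proposition}
\begin{proof}
The function $f$ is increasing and $\Delta$-Lipschitz. Since $\ell\geq2$, and by \eqref{eq:cstar},
\begin{equation}\label{eq:f}
f(u)\leq\frac{\Delta^2u^2}{2}\qquad\text{and}\qquad\int_0^\sigma f(u)\,\dint u=\frac{g(\Delta\sigma)}{\Delta}\leq\frac{\Delta}{c_k^*}\,\frac{\sigma^2}{2}\,.
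\end{equation}
Put $\varepsilon:=1/(2e\Delta^2)$ and $v:=(1-\Delta/c_k^*)\,\varepsilon^2/6$, and choose an integer $B\geq2\Delta/v$. Define $Q_0:={\bf 1}_{[0,\infty)}$ and
$$
u_t(z):=\EE Q_t(z+v+\xi)\,,\qquad Q_{t+1}(z):=\begin{cases}f(u_t(z))\,,&z<0\,,\\ 1\,,&z\geq0\,.\end{cases}
$$
By induction, each $Q_t$ is a distribution function, $Q_t\leq Q_{t+1}$, and $q_t(z)\leq Q_t(z-vt)$.

We first show that
\begin{equation}\label{eq:small}
Q_t(-B^2)<\varepsilon\qquad\text{for all }t\,.
\end{equation}
Suppose that this fails for some $t$. There is a $b\in\{-B^2,-B^2+B,\ldots,-B\}$ with $Q_t(b+B)-Q_t(b)\leq1/B$. Put $\sigma:=Q_t(b)\geq\varepsilon$, $\tilde Q:=\min(Q_t,\sigma)$ and $\tilde u(z):=\EE\tilde Q(z+v+\xi)$. For $z\leq b$ we have
$$
u_t(z)-\tilde u(z)\leq\frac1B+\PP(\xi>B-1)\leq\frac2B\,.
$$
Since $Q_t\leq f(u_t)$ on $(-\infty,0)$, it follows that $\tilde Q\leq f(\tilde u)+v$ on $(-\infty,b]$. This extends to all of $\RR$, because $\tilde Q$ is constant on $[b,\infty)$ and $f(\tilde u)$ is non-decreasing.

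We integrate this inequality with respect to $\dint\tilde u$. Let $Y,Y'$ have distribution function $\tilde Q/\sigma$, with $Y,Y',\xi$ independent. Then $\tilde u/\sigma$ is the continuous distribution function of $Y'-v-\xi$. The variable $Y-Y'+\xi$ is symmetric with density at most $1$. Therefore
$$
\frac{\sigma^2}{2}-v\leq\sigma^2\,\PP(Y-Y'+\xi\leq-v)=\int\tilde Q\,\dint\tilde u\leq\int_0^\sigma f(u)\,\dint u+v\,.
$$
By \eqref{eq:f} this gives $3v\leq(1-\Delta/c_k^*)\sigma^2/2\leq2v$, a contradiction. So \eqref{eq:small} holds.

Now put $A:=B^2+1+\sqrt{2\log(1/\varepsilon)}$ and $w(y):=\exp(-\min(y,0)^2/4)$. We show by induction that
\begin{equation}\label{eq:tail}
Q_t(z)\leq\varepsilon\,w(z+A)\qquad\text{for }z\leq-B^2\,.
\end{equation}
This is clear for $t=0$, and for $-A\leq z\leq-B^2$ it follows from \eqref{eq:small}. Let $z=-A-y$ with $y>0$. We have $w(r)\leq e^{\beta r+\beta^2}$ for all $r\in\RR$ and $\beta\geq0$. Taking $\beta=(y-1)_+/3$ and using \eqref{eq:xi} and the induction hypothesis, we get
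$$
u_t(z)\leq\varepsilon\,\EE w(1-y+\xi)+\PP(\xi>y+A-B^2-1)\leq\varepsilon e^{-(y-1)_+^2/6}+\varepsilon e^{-y^2/2}\leq2\varepsilon e^{-(y-1)_+^2/6}\,.
$$
Since $(y-1)_+^2/3\geq y^2/4-1$, \eqref{eq:f} yields $Q_{t+1}(z)\leq2e\Delta^2\varepsilon^2e^{-y^2/4}=\varepsilon e^{-y^2/4}$. This proves \eqref{eq:tail} and the proposition.
\end{proof}

\section{Proof of Theorem \ref{thm:main}\,(a)}\label{sec:sub}

Adding points can only enlarge the core, so we may assume that $1\leq\Delta<c_k^*$. In this section $t:=\lceil d^{4/5}\rceil$. The first lemma shows that a few vertices account for all cycles near a given point.

\begin{lemma}\label{lem:structure}
Consider the generations $0,\ldots,4t$ of the branching random walk of Section \ref{sec:BRW}, before anything is discarded, and let $j\in\NN$. With probability at least $1-e^{-jd/200}-e^{-d^2}$ there is a set $X$ of at most $2(j-1)$ particles with the following property. If two particles have distance at most $1$ and are not parent and child, then one of them belongs to $X$.
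\end{lemma}
\begin{proof}
The expected number of particles with more than $d^2$ children is at most $(4t+1)\Delta^{4t+d^2}/(d^2)!\leq e^{-d^2}$. Condition on a genealogy without such particles. It has $N\leq d^{8t+1}=e^{o(d)}$ particles, whose positions we reveal in breadth-first order. Call a particle \emph{special} if
\begin{itemize}
\item[(i)] it lies within distance $1/2$ of an earlier particle, or
\item[(ii)] it lies within distance $1$ of an earlier particle that has distance at least $1/4$ from its parent.
\end{itemize}
Here ``its parent'' is the parent of the new particle. Given the earlier positions, a particle is special with probability at most $N2^{-d}+Ne^{-d/128}$, by \eqref{eq:lens}. Hence there are $j$ or more special particles with probability at most $(2N^2e^{-d/128})^j\leq e^{-jd/200}$.

Suppose that there are fewer. Let $X$ consist of the special particles and of all particles that have another particle at distance less than $1/4$. If $w\in X$ is not special, that other particle comes later than $w$ and is special. Two non-special particles have distance more than $1/2$, so they cannot share such a partner. Thus $|X|\leq2(j-1)$. Finally, let $w$ precede $u$, let $\|u-w\|\leq1$, and suppose that $w$ is not the parent of $u$. Then either $u$ satisfies (ii), or $w$ has distance less than $1/4$ from the parent of $u$.
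\end{proof}

For $x\in\RR^d$ and a unit vector $\mathbf e$, let $E(x,\mathbf e)$ be the event that $G^x$ has an induced subgraph $S\ni x$ such that
\begin{itemize}
\item $S$ lies in the half-space $\{y:\langle y-x,\mathbf e\rangle\geq-2\}$,
\item some vertex has graph distance $2t$ from $x$ in $S$, and
\item all vertices with smaller graph distance from $x$ in $S$ have at least $k$ neighbours in $S$.
\end{itemize}
This event is increasing and depends only on $\eta\cap\BB_{2t}(x)$. It is essential that the following bound is much smaller than $d^{-Cd}$ for every $C$.

\begin{lemma}\label{lem:halfspace}
We have $\PP(E(x,\mathbf e))\leq\exp(-cd^{11/10})$.
\end{lemma}
\begin{proof}
We explore the component of $x$ as in Section \ref{sec:BRW} and put $j:=\lceil d^{1/10}\rceil$. By Lemmas \ref{lem:degree} and \ref{lem:structure} we may assume that the set $X$ exists, and that all vertices within graph distance $4t$ of $x$ have degree at most $d^2$. We remove the discarded particles from $X$.

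Let $S$ be as in the definition of $E(x,\mathbf e)$, let $x=x_0,\ldots,x_{2t}$ be a geodesic in $S$, and put $r:=\lceil4\log_2d\rceil$. The balls in $S$ with radius $r$ around the vertices $x_{i(2r+1)}$, $0\leq i\leq2j$, are disjoint. So one of them avoids $X$, and all its edges join a parent to a child. Every vertex at distance less than $r$ from its centre therefore has at least $\ell$ children in $S$. Hence the centre has at least $\ell^r\geq d^4$ descendants in this ball that lie $r$ generations below it.

Fewer than $d^4$ vertices belong to $X$ or have a neighbour in $X$. So for one of these descendants, say $y$, neither $y$ nor any retained descendant of $y$ up to generation $2t$ is such a vertex. The graph distance from $x$ to $y$ in $S$ is at most $2j(2r+1)+r\leq d^{1/5}$. Applying the degree condition again, we see that $y$ is the root of a complete $\ell$-ary tree of descendants which has height $t$ and lies in $S$.

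Project the branching random walk to $\RR$ by $y\mapsto\sqrt d\,(\langle y-x,\mathbf e\rangle+2)$. The projected steps satisfy \eqref{eq:xi}, and $S$ is mapped into $[0,\infty)$. A particle of generation at most $d^{1/5}$ is mapped to a point $z\leq\sqrt d\,(d^{1/5}+2)\leq vt/2-A$. By Proposition \ref{prop:front}, the expected number of such particles that carry a tree as above is at most
$$
(d^{1/5}+1)\,\Delta^{d^{1/5}}\exp(-v^2t^2/16)\leq\exp(-cd^{8/5})\,.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}\,(a)]
Let $K^+$ be the vertex set of the union of those components of the core that have graph diameter at least $4t$. Put $\varrho:=d^2$. Call $z\in\RR^d$ \emph{free} if no point of $K^+$ has distance less than $\varrho$ from $z$. Call $z$ \emph{bad} if there is an $x\in\eta$ with $\varrho\leq\|x-z\|<\varrho+1$ for which $E(x,(x-z)/\|x-z\|)$ occurs. We claim that
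\begin{equation}\label{eq:roll}
\text{if $z$ is free and not bad, then every point of $\BB_1(z)$ is free.}
\end{equation}
Otherwise there is an $x\in K^+$ with $\varrho\leq\|x-z\|<\varrho+1$. Let $S$ be the ball with radius $2t$ around $x$ in the core. It has the second and third property in the definition of $E(x,\mathbf e)$. Every $y\in S$ satisfies $\|y-z\|\geq\varrho$ and $\|y-x\|\leq2t$. With $\mathbf e=(x-z)/\|x-z\|$ this gives
$$
\langle y-x,\mathbf e\rangle=\frac{\|y-z\|^2-\|x-z\|^2-\|y-x\|^2}{2\|x-z\|}\geq-1-\frac{2t^2}{\varrho}\geq-2\,.
$$
So $z$ is bad, and \eqref{eq:roll} is proved.

We identify $a\in\ZZ^d$ with the closed cube $d^3(a+[0,1]^d)$. A cube is \emph{bad} if it contains a bad point of the lattice $d^{-1}\ZZ^d$, and \emph{good} otherwise. It is \emph{clear} if all its points in $d^{-1}\ZZ^d$ are free. By \eqref{eq:roll}, a good cube next to a clear cube is clear. By Mecke's formula and Lemma \ref{lem:halfspace}, a cube is bad with probability
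$$
p\leq(d^4+1)^d\,\Delta(\varrho+1)^d\exp(-cd^{11/10})\leq\exp(-cd^{11/10}/2)\,.
$$
Being bad is an increasing event that depends only on the points within distance $\varrho+1+2t<d^3/2$ of the cube. So Lemma \ref{lem:peierls} applies with $m=d$.

Consider the event that the cube $0$ lies in an infinite connected set of good cubes, and the event that $\eta$ has no point within distance $\varrho$ of this cube. Both are decreasing and have positive probability. By the Harris inequality they occur together with positive probability, and then there is an infinite component $\mathcal D$ of clear cubes. By ergodicity, such a component exists almost surely.

Let $\mathcal C$ be a component of $\ZZ^d\setminus\mathcal D$, and let $\Gamma$ be the set of its cubes that have a nearest neighbour in $\mathcal D$. These cubes are not clear, so they are bad. By (T) and Lemma \ref{lem:peierls}, $\Gamma$ is finite. The unique infinite component of $\ZZ^d\setminus\Gamma$ contains $\mathcal D$ and therefore does not meet $\mathcal C$. Hence $\mathcal C$ is finite.

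If the core had an infinite component, its edges, drawn as segments, would form an unbounded connected set. The closed cubes meeting this set would form an infinite connected family, and none of them would be clear. This is impossible, so all components of the core are finite.

It remains to bound the density. If the cube $0$ is not clear, it lies in a finite set $\mathcal C$ as above, and $\Gamma$ meets both closed halves of the first axis. This has probability at most $4p$. By Mecke's formula and the Cauchy--Schwarz inequality, applied to the number of points of $K^+$ in this cube, a point added at the origin lies in $K^+$ with probability at most $3\sqrt p$. If it lies in the core but not in $K^+$, there is a cycle within graph distance $4t$ of it. By Lemma \ref{lem:structure} with $j=1$ this has probability at most $2e^{-d/200}$.
\end{proof}

\section{Proof of Theorem \ref{thm:ball}}\label{sec:ball}

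After scaling, the window is $W:=\BB_R(0)$ with $R:=1/\delta_d$, so that $\sqrt d/R\to\gamma$. The expected number of vertices is $n:=\kappa_d\lambda_d=\Delta R^d$. For $s>0$ let $G_s$ be the random geometric graph on a Poisson point process with intensity $s/\kappa_d$ in $W$. Let $G_s^o$ arise from $G_s$ by adding an independent uniform point $o\in W$.

We start with the local limit. Put $z(x):=\sqrt d\,(R^2-\|x\|^2)/(2R)$, so that $W=\{z\geq0\}$. For $u\geq0$, and for $U$ uniform in $\BB^d$,
$$
\PP(z(o)>u)=\Big(1-\frac{2u}{R\sqrt d}\Big)_+^{d/2}\to e^{-\gamma u}\,,\qquad z(x+U)-z(x)=-\frac{\sqrt d\,\langle x,U\rangle}{R}-\frac{\sqrt d\,\|U\|^2}{2R}\,.
$$
By Lemma \ref{lem:structure} with $j=1$, the following holds with probability tending to $1$: in any fixed number of generations of the branching random walk, only parents and their children are within distance $1$ of each other. So every neighbourhood of $o$ in $G_s^o$ with fixed radius converges in distribution to the corresponding neighbourhood of the root in a random tree $\mathcal T_s$.
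\begin{itemize}
\item If $\gamma=0$, then $z(o)\to\infty$ in probability and the increments of $z$ are tight. Here $\mathcal T_s$ is the Galton--Watson tree with $\Po(s)$ offspring. The same limit arises without a window.
\item If $\gamma>0$, then $\mathcal T_s$ is the tree of a branching random walk on $\RR$ with $\Po(s)$ offspring. Its root has law $\nu$, its steps are Gaussian with mean $-\gamma/2$ and variance $1$, and particles in $(-\infty,0)$ are killed.
\end{itemize}

In a graph let $S_0$ be the set of all vertices, and let $S_{t+1}$ consist of the vertices of $S_t$ with at least $k$ neighbours in $S_t$. Let $D_t(x)$ be the degree of $x$ in $S_t$ and $D(x)$ its degree in the core, with the value $0$ for vertices outside these sets. In a locally finite graph, $S_t$ decreases to the core and $D_t\downarrow D$.

Let $N_s$ be the number of children of the root of $\mathcal T_s$ that carry an infinite complete $\ell$-ary tree of descendants. The degree of the root in the core is $N_s{\bf 1}\{N_s\geq k\}$. The usual recursion shows that $N_s$ has law $\Po(x(s))$ if $\gamma=0$. If $\gamma>0$ and the root is at $z$, it has law $\Po(x_s(z))$. Define
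$$
J(s):=s\,\EE\Big[\Big(\frac{N_s}{2}-\ell\Big){\bf 1}\{N_s\geq k\}\Big]\,,\qquad
a(s):=\begin{cases}0\,,&\gamma=0\text{ and }s\leq c_k^*\,,\\ \EE(N_s-\ell)_+\,,&\text{otherwise}\,.\end{cases}
$$

\begin{lemma}\label{lem:continuity}
If $\gamma>0$, then $s\mapsto x_s(z)$ is non-decreasing and continuous for every $z\geq0$.
\end{lemma}
\begin{proof}
Put $f_s(u):=g'(su)$. We extend functions on $[0,\infty)$ by zero, so that $Tq(z)=\EE q(z+\zeta)$ for all $z\in\RR$, where $\zeta$ is Gaussian with mean $-\gamma/2$ and variance $1$. We have $x_s=s\,Tq_s$, where $q_s$ is now the decreasing limit of the iterates of $q\mapsto f_s(Tq){\bf 1}_{[0,\infty)}$, started at ${\bf 1}_{[0,\infty)}$. Hence $q_s(z)$ is non-decreasing in $z$ and in $s$. It is upper semicontinuous in $s$, and thus right-continuous. Moreover, $q_s$ dominates every subsolution, that is, every $p$ with $0\leq p\leq f_s(Tp){\bf 1}_{[0,\infty)}$.

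To prove left-continuity at $s$, we may assume that $\sigma:=\lim_{z\to\infty}q_s(z)$ is positive. Then $\sigma=f_s(\sigma)$. Put $u:=Tq_s$, and let $Y,Y'$ have distribution function $q_s/\sigma$, with $Y,Y',\zeta$ independent. Then
$$
\frac{\sigma^2}{2}<\sigma^2\,\PP(Y-Y'+\zeta\leq0)=\int q_s\,\dint u\leq\int f_s(u)\,\dint u=\frac{g(s\sigma)}{s}\,.
$$
So $H_s(s\sigma)>0$, and Lemma \ref{lem:H} gives $f_s'(\sigma)<\beta$ for some $\beta\in(0,1)$.

Fix $b>0$ and let $p(z):=f_s(u(z-b)){\bf 1}\{z\geq0\}$. Then $p\geq q_s(\,\cdot-b)$, with strict inequality on $[0,b)$. Thus $f_s(Tp)>p$ on $[0,\infty)$. For all small $\tau>0$ the function $p_\tau:=(p-\tau)_+$ satisfies
$$
f_s(Tp_\tau)\geq p-\beta\tau\qquad\text{on }[0,\infty)\,.
$$
For large $z$ this holds because $Tp_\tau\geq Tp-\tau$, $Tp(z)\to\sigma$, and $f_s'\leq\beta$ near $\sigma$. On the remaining compact interval it holds because the continuous function $f_s(Tp)-p$ is positive. Since $|f_s-f_{s'}|\leq|s-s'|$ on $[0,1]$, the function $p_\tau$ is a subsolution for $s'=s-(1-\beta)\tau$. Letting $\tau\to0$ and then $b\to0$ gives $\lim_{s'\uparrow s}q_{s'}\geq q_s$.
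\end{proof}

\begin{lemma}\label{lem:area}
If $\gamma>0$, or if $\gamma=0$ and $\Delta>c_k^*$, then $J(\Delta)=\int_0^\Delta a(s)\,\dint s$.
\end{lemma}
\begin{proof}
For $N$ with law $\Po(x)$ we have $\EE[(N/2-\ell){\bf 1}\{N\geq k\}]=g(x)-xg'(x)/2$. If $\gamma=0$, this gives $J(\Delta)=H_\Delta(x(\Delta))$, and Lemma \ref{lem:H} applies.

Let $\gamma>0$ and write $\hat y(z):=\sqrt\gamma\,e^{-\gamma z/2}y(z)$. Then
$$
\langle y_1,Ty_2\rangle_\nu=e^{-\gamma^2/8}\int_0^\infty\!\!\int_0^\infty\varphi(z-z')\,\hat y_1(z)\,\hat y_2(z')\,\dint z\,\dint z'\,.
$$
So $T$ is self-adjoint and positive semidefinite on $L^2(\nu)$, with norm at most $e^{-\gamma^2/8}$. Put
\begin{equation}\label{eq:I}
I_s(y):=s\int g(Ty)\,\dint\nu-\frac12\langle y,Ty\rangle_\nu\qquad\text{and}\qquad y_s:=sg'(x_s)\,.
\end{equation}
Then $x_s=Ty_s$, $J(s)=I_s(y_s)$ and $a(s)=\int g(x_s)\,\dint\nu$. For $0\leq s<s'$ we get
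$$
J(s')-J(s)-(s'-s)\,a(s')=\int\Big(s\big(g(x_{s'})-g(x_s)\big)-\frac{y_s+y_{s'}}{2}\,(x_{s'}-x_s)\Big)\,\dint\nu\,.
$$
On $[x_s,x_{s'}]$ the function $sg'$ takes values in $[y_s,y_{s'}]$. So the integrand is at most $(y_{s'}-y_s)(x_{s'}-x_s)$ in absolute value. Sum this bound over a partition of $[0,\Delta]$. For each $z$ the sum is at most $\Delta^2$, and by Lemma \ref{lem:continuity} it tends to $0$ with the mesh. Dominated convergence completes the proof.
\end{proof}

The local limit bounds the core only from above. The lower bound comes from the following edge counting statistic. For a finite graph $F$ let
$$
\Phi(F):=\max_S\big(e(S)-\ell|S|\big)\,,
$$
where $S$ runs over all vertex sets, including the empty one. Put $a_d(s):=\EE(D(o)-\ell)_+$, with $D(o)$ computed in $G_s^o$.

\begin{lemma}\label{lem:Phi}
The core of $F$ has at least $\Phi(F)$ edges. Moreover,
$$
\liminf_{d\to\infty}\int_0^\Delta a_d(s)\,\dint s\geq J(\Delta)\,.
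$$
\end{lemma}
\begin{proof}
Let $S$ be a maximizer with as few vertices as possible. Every vertex of $S$ has more than $\ell$ neighbours in $S$, since otherwise it could be removed. So $S$ lies in the core, which proves the first claim. Using $S\setminus\{x\}$ as a candidate in $F-x$, we also get
$$
\Phi(F)-\Phi(F-x)\leq(D(x)-\ell)_+\qquad\text{for every vertex }x\,.
$$
Give the vertices of $G_\Delta$ independent uniform labels in $[0,\Delta]$ and insert them in increasing order. The vertices with labels below $s$ form a copy of $G_s$. So Mecke's formula yields
$$
R^d\int_0^\Delta a_d(s)\,\dint s\geq\EE\,\Phi(G_\Delta)\geq\EE\big[e(S_t)-\ell|S_t|\big]=\Delta R^d\;\EE\Big[\frac{D_t(o)}{2}-\ell\,{\bf 1}\{o\in S_t\}\Big]\,.
$$
The last expectation depends only on a neighbourhood of $o$ with radius $t+1$, and the degree of $o$ is dominated by $\Po(\Delta)$. Divide by $R^d$, and let first $d\to\infty$ and then $t\to\infty$.
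\end{proof}

We also record that, for fixed $t$ and in the graph $G_\Delta$,
\begin{equation}\label{eq:var}
\Var\big[|S_t|\big]\leq Cn\qquad\text{and}\qquad\Var[e(S_t)]\leq Cn\,.
\end{equation}
Indeed, adding a point changes both statistics by at most the square of the number of vertices within graph distance $t+2$ of it. By Section \ref{sec:BRW} this number has bounded moments of all orders, so the Poincar\'e inequality applies.

\begin{proof}[Proof of Theorem \ref{thm:ball}]
The core of $G_s$ lies in the core of the graph in the whole space. By Theorem \ref{thm:main}\,(a), this settles the case $\gamma=0$, $\Delta<c_k^*$, and it shows that $a_d(s)\to0$ for $s<c_k^*$. Together with $D\leq D_t$ and the local limit, we obtain
$$
\limsup_{d\to\infty}a_d(s)\leq a(s)\qquad\text{for all }s\neq c_k^*\,.
$$
On the other hand, Lemmas \ref{lem:area} and \ref{lem:Phi} give $\liminf\int_0^{b}a_d(s)\,\dint s\geq\int_0^{b}a(s)\,\dint s$ for every $b>c_k^*$. Since $0\leq a_d(s)\leq s$, it follows that $a_d\to a$ in $L^1([0,b])$. Each $a_d$ is non-decreasing, so $a_d\to a$ at every continuity point of $a$. In all remaining cases of the theorem we therefore have
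$$
a_d(\Delta)\to\EE(N_\Delta-\ell)_+\,.
$$
If $o$ belongs to $S_{t+1}$ but not to the core, then $D_t(o)\geq\ell+1$ and $D(o)=0$. Thus
$$
\frac1n\,\EE\big[|S_{t+1}|-K_d\big]\leq\EE(D_t(o)-\ell)_+-a_d(\Delta)\,,
$$
and the right-hand side tends to $0$ as $d\to\infty$ and then $t\to\infty$. In the same double limit, $|S_{t+1}|/n\to\PP(N_\Delta\geq k)$ in $L^1$, by \eqref{eq:var} and the local limit. As $K_d\leq|S_{t+1}|$, this proves the convergence in (a) and (b).

Now let $\gamma>0$. The function $\psi_{k,\gamma}$ is continuous by Lemma \ref{lem:continuity}. If $\psi_{k,\gamma}(\Delta)>0$, then $a$ is positive near $\Delta$. So $I_\Delta(y_\Delta)=J(\Delta)>0$ by Lemma \ref{lem:area}, and $\Delta>c_k^*(\gamma)$.

Conversely, if $\Delta>c_k^*(\gamma)$, there is a $y\geq0$ with $I_\Delta(y)>0$. For $y':=\Delta g'(Ty)$ the convexity of $g$ gives
$$
I_\Delta(y')-I_\Delta(y)\geq\langle y',T(y'-y)\rangle_\nu-\frac12\langle y',Ty'\rangle_\nu+\frac12\langle y,Ty\rangle_\nu=\frac12\langle y'-y,T(y'-y)\rangle_\nu\geq0\,.
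$$
So $I_\Delta$ stays bounded away from $0$ along the iteration $y\mapsto y'$. After one step the iterates are dominated by those started at the constant $\Delta$, which decrease to $y_\Delta$. Hence $y_\Delta\neq0$ and $\psi_{k,\gamma}(\Delta)>0$.

Finally, $c_k^*(\gamma)$ is clearly finite. By \eqref{eq:cstar} and the bound on the norm of $T$,
$$
2c_k^*\int g(Ty)\,\dint\nu\leq\langle Ty,Ty\rangle_\nu\leq e^{-\gamma^2/8}\langle y,Ty\rangle_\nu\,,
$$
which gives $c_k^*(\gamma)\geq e^{\gamma^2/8}c_k^*$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}\,(b)}\label{sec:super}

The local limit gives $\limsup\theta_{k,d}(\Delta)\leq\psi_k(\Delta)$, so we need a matching lower bound for $\theta^\infty_{k,d}(\Delta)$. Fix $s\in(c_k^*,\Delta)$ and put $\varepsilon:=(\Delta-s)/2$. Write $\eta$ as the union of independent Poisson point processes $\eta_1,\eta_2,\eta_3$ with intensities $s/\kappa_d$, $\varepsilon/\kappa_d$ and $\varepsilon/\kappa_d$. In this section
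$$
R:=\sqrt d\,(\log d)^{1/4}\,,\qquad n:=sR^d\,,\qquad h:=(\log d)^{4/5}\,,\qquad M:=d^{\,d/(100(1+\log s))}\,.
$$
For $a\in\ZZ^2\times\{0\}^{d-2}$ let $G(a)$ be the random geometric graph on $\eta_1\cap\BB_R(a)$. The results of Section \ref{sec:ball} apply to it with $\gamma=0$. Let $L_a$ be the vertex set of the union of those components of its core that have at least $M$ vertices.

\begin{lemma}\label{lem:smallcomponents}
The expected number of vertices in the core of $G(a)$ that are not in $L_a$ is at most $ne^{-cd}$.
\end{lemma}
\begin{proof}
Let $U_1,U_2,\ldots$ be independent and uniform in $\BB^d$. By Mecke's formula, the expected number of cycles of length $i\geq3$ in $G(a)$ is at most $ns^ip_i$, where $p_i:=\PP(\|U_1+\ldots+U_{i-1}\|\leq1)$. Distinguishing whether $\|U_1+\ldots+U_{i-2}\|<1/2$ and using \eqref{eq:lens}, we get $p_i\leq2^{-d}+e^{-d/32}$.

The density of $U_1$ is at most $\beta$ times the centred Gaussian density with covariance $d^{-1}\mathrm{Id}$, where $\beta:=(2\pi e/d)^{d/2}/\kappa_d\leq d$. Apply this to the first $j:=\lfloor\sqrt d\rfloor$ summands. For $i>2\sqrt d$ we obtain
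$$
p_i\leq\kappa_d\,\beta^j\Big(\frac{d}{2\pi j}\Big)^{d/2}=\beta^{j-1}\Big(\frac ej\Big)^{d/2}\leq d^{-d/5}\,.
$$

A component of the core with $m<M$ vertices has at least $3m/2$ edges. Suppose that at most $m/4$ of them lie on cycles of length at most $2\sqrt d$. Deleting these leaves a graph with average degree at least $5/2$. By the Moore bound of \cite{AHL}, its girth $i$ satisfies $m\geq(3/2)^{\lfloor i/2\rfloor}$. So the component contains a cycle with length in $(2\sqrt d,\,5\log M+1]$. The expectation in question is therefore at most
$$
4\sum_{3\leq i\leq2\sqrt d}i\,ns^ip_i\;+\;M\sum_{2\sqrt d<i\leq5\log M+1}ns^ip_i\;\leq\;ne^{-cd}\,,
$$
where we used that $Ms^{5\log M}\leq d^{d/20}$.
\end{proof}

Call $a$ \emph{regular} if $G(a)$ has at most $2n$ vertices, every unit ball contains at most $d^2$ of them, and $|L_a|\geq4n/d^3$.

\begin{lemma}\label{lem:regular}
A site is regular with probability at least $1-e^{-cd}$.
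\end{lemma}
\begin{proof}
The first two properties follow from Chebyshev's inequality and Lemma \ref{lem:degree}. By Lemmas \ref{lem:H} and \ref{lem:area}, $J(s)>0$. So, as in the proof of Lemma \ref{lem:Phi}, there is a fixed $t$ with $\EE[e(S_t)-\ell|S_t|]\geq2cn$. By \eqref{eq:var} and Lemma \ref{lem:Phi}, the core has at least $cn$ edges with probability at least $1-C/n$. If all degrees are at most $d^2$, it then has at least $cn/d^2$ vertices. Lemma \ref{lem:smallcomponents} and Markov's inequality complete the proof.
\end{proof}

Let $\|x-y\|\leq h$, and divide the segment from $x$ to $y$ into $\lceil2h\rceil$ equal parts. We say that a point process \emph{bridges} $x$ and $y$ if it has at least $k+1$ points within distance $1/4$ of each division point, including $x$ and $y$. These points form a chain of cliques. So they lie in the core of $G$, and they join $x$ to $y$. By the Harris inequality, each of $\eta_2$ and $\eta_3$ bridges a given pair with probability at least
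\begin{equation}\label{eq:bridge}
\PP\big(\Po(\varepsilon4^{-d})\geq k+1\big)^{\lceil2h\rceil+1}\geq e^{-Cdh}\,.
\end{equation}

\begin{lemma}\label{lem:bridge}
Condition on $\eta_1$. Let $a,b$ be regular sites that are equal or nearest neighbours, and let $A$ and $B$ be vertex sets in $G(a)$ and $G(b)$ with at least $n/d^3$ elements each. The probability that $\eta_2$ bridges no pair in $A\times B$ is at most $\exp(-ne^{-Cdh})$. The same holds for $\eta_3$.
\end{lemma}
\begin{proof}
Let $\tilde A$ be the union of the half-balls $\{y\in\BB_1(x):\langle y-x,x-a\rangle\leq0\}$ over $x\in A$, and define $\tilde B$ in the same way with $b$. By regularity, both sets have volume at least $\kappa_dn/(2d^5)$. They lie in the balls with radius $R':=\sqrt{R^2+1}$ around $a$ and $b$, and these balls have volume at most $2\kappa_dn$.

Take a maximal family of pairs $(x_i,y_i)\in A\times B$ with $\|x_i-y_i\|\leq h$ and $\|x_i-x_j\|>3h$ for $i\neq j$. Suppose that it has fewer than $ne^{-dh}$ members. Then removing the balls $\BB_{3h+1}(x_i)$ from $\tilde A$ leaves at least half of its volume. By maximality, the remaining set has distance at least $h-2$ from $\tilde B$, and hence at least $h-3$ from $\tilde B+a-b$. Now \eqref{eq:BM} gives
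$$
\frac{1}{32\,d^{10}}\leq\exp\Big(-\frac{d(h-3)^2}{4R'^2}\Big)\leq\exp\big(-c(\log d)^{11/10}\big)\,,
$$
which is false for large $d$. So there are at least $ne^{-dh}$ pairs. Their bridges use disjoint regions and are therefore independent, and the claim follows from \eqref{eq:bridge}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}\,(b)]
Let $a$ be regular. The set $L_a$ consists of at most $2n/M$ components. Merge two of them whenever $\eta_2$ bridges a pair of their vertices, and call the resulting sets classes. Each class lies in one component of the core of $G$. By Lemma \ref{lem:bridge}, the probability that the classes can be divided into two groups with at least $n/d^3$ vertices each is at most
$$
2^{2n/M}\exp(-ne^{-Cdh})\leq e^{-d}\,,
$$
because $dh=o(\log M)$ and $n\geq d^{d/2}$. Suppose that there is no such division. As $|L_a|\geq4n/d^3$, some class $L_a'$ then has at least $n/d^3$ vertices, and consequently $|L_a\setminus L_a'|<n/d^3$.

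Call an edge $ab$ of $\ZZ^2$ \emph{open} if $a$ and $b$ are regular, neither admits such a division, and $\eta_3$ bridges a pair in $L_a'\times L_b'$. By Lemmas \ref{lem:regular} and \ref{lem:bridge}, an edge is open with probability at least $1-e^{-cd}$. Its state depends only on the three processes in $\BB_{d/4}(a)$.

Declare $i\in\ZZ^2$ bad if the square $d(i+[0,1]^2)$ contains an edge that is not open. Lemma \ref{lem:peierls} applies with $m=2$ and $p\leq Cd^2e^{-cd}$. So, with probability tending to $1$, an infinite open path starts at the origin, and then $L_0'$ lies in an infinite component of the core of $G$. The exceptional event contributes $o(n)$ to $\EE|L_0|$, by the Cauchy--Schwarz inequality. Mecke's formula, Lemma \ref{lem:smallcomponents} and Theorem \ref{thm:ball}\,(a) now yield
$$
\Delta R^d\,\theta^\infty_{k,d}(\Delta)\geq\EE|L_0|-o(n)=sR^d\big(\psi_k(s)-o(1)\big)\,.
$$
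Let $d\to\infty$ and then $s\uparrow\Delta$. Since $\psi_k$ is continuous at $\Delta$, this proves (b). Parts (a) and (b) together show that $\Delta_c(k,d)\to c_k^*$.
\end{proof}

\end{document}
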